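# On the Role of Early Exit for In-Context Learning with Task Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers with restricted linear attention need depth of order $\sqrt\kappa$ to solve all in-context regression tasks with covariance spectrum in $[1,\kappa]$. These models also carry a residual that certifies the accuracy of each layer's prediction, so they can stop early. We show that stopping early changes the depth required *in the worst case*, by an amount that depends on how the layers are related. In dimension $d$: (a) multilayer Transformers with early exit solve every task to accuracy $\epsilon$ within $\mathrm{poly}(d,\log(\kappa/\epsilon))$ layers, an exponential improvement in $\kappa$; (b) if the weights are symmetric and commute, as in gradient descent with any stepsize schedule, the optimal depth is $\exp(\Theta((\log\kappa)^{1-1/d}))$ for each fixed $d\ge2$ and small fixed $\epsilon$; (c) Looped Transformers do not save a single layer. Together with our lower bounds, (a) determines the optimal depth at fixed accuracy to be $\min\{\sqrt\kappa,d\log\kappa\}^{\Theta(1)}$. The constructions add no width, normalization or nonlinearity to the model.

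## 1 Introduction

Linear regression is a standard setting for studying in-context learning. A linear attention layer can perform a step of preconditioned gradient descent on the examples in its prompt (von Oswald et al., 2023; Ahn et al., 2023). Gatmiry et al. (2024) used this connection to relate depth to task diversity. When the covariance may have any spectrum in $[1,\kappa]$, they showed that restricted attention needs $\Omega(\sqrt\kappa)$ layers and that Chebyshev iteration attains this bound.

The same work proposes a termination rule, which stops as soon as the residual on the context is small. It also suggests that Looped Transformers are particularly suited to early exit, because their loss is eventually monotone in depth.

One expects such a rule to save time on easy prompts while the hardest prompts still need $\sqrt\kappa$ layers. The lower bound does not imply this. It rests on the output being a single polynomial of low degree, whereas a model with early exit may use a different layer, and hence a different polynomial, for each task. We therefore ask:

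*How deep must a Transformer be if every task has to be solved at some layer, and different tasks may be solved at different layers?*

For tasks with covariance $sI$ the saving is easy to see. Start with a small stepsize and keep doubling it until the exit rule fires. For general covariances this fails, because a guess that suits one eigenvalue amplifies the error along larger ones. Restricted attention overwrites the labels, so it cannot restart after a wrong guess, and later layers must repair the damage. We determine what this repair costs for commuting weights and show that noncommuting weights can avoid it. Our contributions are the following.

- For commuting symmetric weights, we prove a depth lower bound of $\exp(\Omega((\log\kappa)^{1-1/d}))$ (Theorem 1). Scalar stepsizes match it up to a factor $O(d)$ in the exponent (Theorem 2).
- For arbitrary weights, we construct a Transformer that exits within $\mathrm{poly}(d,\log(\kappa/\epsilon))$ layers on every task (Theorem 4). This is our main result. Polynomial dependence on both $d$ and $\log\kappa$ is necessary until the Chebyshev bound takes over (Theorem 3).
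- For Looped Transformers, we compute the optimal depth exactly. It is the same with and without early exit (Theorem 5).

For fixed $d\ge2$ and fixed $\epsilon\le1/(2\sqrt d)$, the optimal worst-case depths are:

| Weights | Without early exit | With early exit |
|---|---|---|
| Looped | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| Scalar, or symmetric and commuting | $\Theta(\sqrt\kappa)$ | $\exp(\Theta((\log\kappa)^{1-1/d}))$ |
| Arbitrary | $\Theta(\sqrt\kappa)$ | $(\log\kappa)^{\Theta(1)}$ |

### 1.1 Related work

**Depth and Early Exit.** Early exit is widely used to reduce average inference cost (Teerapittayanon et al., 2016; Schuster et al., 2022), including for in-context prediction (Liu and Ye, 2026). For restricted attention, the best previous worst-case bound that we know of, with or without exit, is the Chebyshev bound $O(\sqrt\kappa\log(1/\epsilon))$. Fu et al. (2023) obtain logarithmic depth with a stronger architecture that stores and updates matrices. In our model the features are frozen and the entire state is one vector in $\mathbb R^d$.

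**Stepsize Schedules and Linear Solvers.** Chebyshev stepsizes go back to Young (1953). Oymak (2021) and Kelner et al. (2022) exploit clustered spectra by following large steps with many small ones, and Theorem 2 uses this repair mechanism. Our difficulty is that the clusters are unknown and restarts are unavailable. Recent lower bounds for predetermined schedules treat general smooth convex functions or require accuracy at every time (Tsai et al., 2026; Jeong and Hong, 2026). Matrix–vector lower bounds for linear systems let the dimension grow with $\kappa$ (Nemirovsky and Yudin, 1983; Dereziński et al., 2026). Conjugate gradients terminates in $d$ steps (Hestenes and Stiefel, 1952), but it uses extra memory and computes its coefficients from the data.

**Matrix Products as Computational Models.** Ben-Or and Cleve (1992) evaluate arithmetic formulas by commutators of elementary matrices. Bringmann et al. (2018) show that approximation reduces the number of registers needed. Computing in memory that already holds data is the idea behind catalytic computation (Buhrman et al., 2014). Theorem 4 draws on these ideas and on the trace method for matrix inversion (Csanky, 1976). Theorem 2 adapts the digit construction of universal sets by Alon et al. (2009).

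## 2 Preliminaries

### 2.1 In-context Linear Regression and Task Diversity

An instance consists of $X\in\mathbb R^{d\times n}$ with $n\ge d$, a regressor $w^*$, labels $y=X^\top w^*$ and a query $x_q$. Put $\Sigma=XX^\top$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. The class $\mathcal S_\kappa$ contains all instances with $I\preceq\Sigma\preceq\kappa I$.

Throughout, $\kappa\ge3$ and $0<\epsilon\le1/2$. Matrix norms are operator norms. The constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute unless a parameter is declared fixed.

### 2.2 Transformer Model

We use the model for which Gatmiry et al. (2024, Theorem 3) state their termination rule: restricted linear attention with $u^{(t)}=0$. After absorbing a transpose and the factor $1/n$ into the weight $A_t\in\mathbb R^{d\times d}$, layer $t$ updates the residual labels and the prediction by

$$y^{(t)}=y^{(t-1)}-X^\top A_tXy^{(t-1)},\qquad \hat y^{(t)}=\hat y^{(t-1)}+x_q^\top A_tXy^{(t-1)},$$

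starting from $y^{(0)}=y$ and $\hat y^{(0)}=0$. By induction, $y^{(t)}=X^\top v_t$ and $\hat y^{(t)}=x_q^\top(w^*-v_t)$, where

$$v_t=(I-A_t\Sigma)v_{t-1},\qquad v_0=w^*. \tag{1}$$

### 2.3 Early Exit

The model exits at the first layer with $\|y^{(t)}\|\le\epsilon\|y\|$, or equivalently $\|v_t\|_\Sigma\le\epsilon\|v_0\|_\Sigma$. This is the termination rule of Gatmiry et al. with a relative threshold. By Cauchy–Schwarz, it holds exactly when

$$|\hat y^{(t)}-x_q^\top w^*|\le\epsilon\|y\|\,\|x_q\|_{\Sigma^{-1}}\quad\text{for every }x_q .$$

Thus no rule with this guarantee can exit sooner.

**Definition 1.** The *early-exit depth* $L^*=L^*(d,\kappa,\epsilon)$ is the least $L$ for which some fixed weights $A_1,\dots,A_L$ make the model exit by layer $L$ on every instance in $\mathcal S_\kappa$. We write $L^*_{\rm com}$ when the weights must be symmetric and commute, $L^*_{\rm sc}$ when they must be multiples of $I$, and $L^*_{\rm loop}$ when they must all be equal.

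Chebyshev iteration gives $L^*\le L^*_{\rm com}\le L^*_{\rm sc}=O(\sqrt\kappa\log(1/\epsilon))$.

## 3 On the Role of Early Exit with Commuting Weights

### 3.1 Lower Bound

We measure sets of eigenvalues by $d\nu=d\lambda/\lambda$. The following lemma says that the eigenvalues solved at any one layer lie in a small set, and that this set cannot return to the same place often.

**Lemma 1 (Solved eigenvalues).** *Let $a_1,\dots,a_L\in\mathbb C$, $p_t(\lambda)=\prod_{s\le t}(1-a_s\lambda)$ and $T=\log_2(2L+2)$. There are measurable sets $H_0=\emptyset$ and $H_1,\dots,H_L\subset(0,\infty)$ such that:*

1. *$H_t$ contains every $\lambda>0$ with $|p_t(\lambda)|\le1/2$;*
2. *$\nu(H_t)\le121\,T$;*
3. *each $\lambda$ lies in $H_t\setminus H_{t-1}$ for at most $T$ values of $t$.*

To exit, the model must have solved all $d$ eigenvalues at the same layer. Comparing volumes in the space of $d$-tuples gives the lower bound.

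**Theorem 1 (Lower bound for commuting weights).** *If $d\ge2$ and $\epsilon\le1/(2\sqrt d)$, then*

$$\log_2(2L^*_{\rm com}+2)\ge\Big(\frac{\ln\kappa}{242}\Big)^{1-1/d}.$$

### 3.2 Matching Upper Bound

**Theorem 2 (Scalar stepsizes).** *For $d\ge2$, positive scalar stepsizes achieve*

$$L^*_{\rm sc}\le\lceil\log_2(1/\epsilon)\rceil\exp\!\big(O(d\,(\ln\kappa)^{1-1/d})\big).$$

The schedule keeps the error small on a Cantor-like set of dyadic scales and slides this set from large eigenvalues to small ones. Every choice of $d$ scales lies in one of the translates. The same proof applies in any ambient dimension to tasks whose spectrum meets at most $d$ dyadic intervals. The proofs for this section are in Appendix A.

## 4 On the Power of Multilayer versus Looped Transformers with Early Exit

### 4.1 Lower Bound for Multilayer Transformers

**Theorem 3 (Lower bound for arbitrary weights).** *We have $L^*>\min\{d/3,\sqrt\kappa/4\}$ and $121\,L^*\log_2(2L^*+2)\ge\ln\kappa$.*

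The first inequality is the classical resisting-oracle argument, which we include for completeness. The second follows from Lemma 1. Both are proved in Appendix B.

### 4.2 Polylogarithmic Depth for Multilayer Transformers

**Theorem 4 (Main result).** *For all $d,\kappa,\epsilon$,*

$$L^*\le\mathrm{poly}\big(d,\log(\kappa/\epsilon)\big).$$

*Each weight matrix can be taken to have at most one nonzero entry, of absolute value at most $1$.*

Put $W=\min\{\sqrt\kappa,d\ln\kappa\}$. For fixed $\epsilon$, Theorems 3 and 4 and the Chebyshev bound give $\Omega(W^{1/3})\le L^*\le\mathrm{poly}(W)$.

Theorems 1 and 4 also separate commuting from noncommuting weights exponentially. For $d=\lceil\ln\ln\kappa\rceil$ and $\epsilon=1/(2\sqrt d)$, the former need depth $\kappa^{\Omega(1)}$, while $(\log\kappa)^{O(1)}$ suffices for the latter.

The idea is to multiply the gradient by the adjugate of the covariance. All directions then contract at a common rate, proportional to a determinant. Only one unknown scale remains, and it can be approached from below without overshooting.

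We first do this on an idealized machine with one spare register. Its state is $(r,w)\in\mathbb R\times\mathbb R^p$. For an unknown matrix $M$, its instructions are

$$\mathsf R(g):\ r\leftarrow r+g^\top Mw,\qquad \mathsf W(z):\ w\leftarrow w+rz,\qquad \mathsf E:\ r\leftarrow0 .$$

A *program* is a sequence of instructions $\mathsf R(ce_i)$, $\mathsf W(ce_i)$ and $\mathsf E$, whose real coefficients $c$ do not depend on $M$. We identify a program with the linear map that it computes. Define

$$\mu(M)=M_{11}^{\,3p-2}\det M,$$

which is homogeneous of degree $q=4p-2$.

**Lemma 2 (A common rate in every direction).** *For $p\ge1$ and $0<\delta<1$ there is a program of length $\mathrm{poly}(p)$, with coefficients of size at most $2^{\mathrm{poly}(p,\log(\kappa/\delta))}$, that is within $\delta$ of*

$$\operatorname{diag}\big(0,\,(1-\mu(M))I_p\big)$$

*for every $M$ with $0\prec M\preceq\kappa I$.*

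The Transformer has no spare register. We create one by eliminating the error in one coordinate, which requires a guess $a$ for $1/\Sigma_{11}$. We arrange that all other operations are negligible unless the guess is good enough for this elimination to work. The same parameter $a$ also controls the contraction rate.

Let $p=d-1$ and write

$$\Sigma=\begin{pmatrix}s&b^\top\\ b&C\end{pmatrix},\qquad S=C-\frac{bb^\top}{s},\qquad v=\begin{pmatrix}v^{1}\\ w\end{pmatrix},\qquad \rho=v^{1}+\frac{b^\top w}{s}. \tag{2}$$

Then $1\le s\le\kappa$ and $\|b\|\le\kappa$. Also $I\preceq S\preceq\kappa I$, because $S^{-1}$ is a principal block of $\Sigma^{-1}$. Since $\|v\|_\Sigma^2=s\rho^2+w^\top Sw$,

$$\|(\rho,w)\|\le\|v\|_\Sigma\le\sqrt\kappa\,\|(\rho,w)\|. \tag{3}$$

**Lemma 3 (Small guesses are harmless).** *Let $d\ge2$ and $0<\delta\le1/24$. There is a number $\Lambda\ge1$, and for each $a\in(0,1]$ a block of layers, such that $\Lambda$ and the depth of each block are at most $\mathrm{poly}(d,\log(\kappa/\delta))$. The weights have the form in Theorem 4 and do not depend on $\Sigma$.*

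*Fix $I\preceq\Sigma\preceq\kappa I$ and let $P_a$ be the action of the block on $(\rho,w)$. There is a positive function $\gamma(a)$ such that, in the range $x=as\le1$:*

1. *$0\le\partial\ln\gamma/\partial\ln a\le32d\Lambda$;*
2. *$\gamma<1/4$ if $x\le1/16$, and $\gamma\ge1$ if $x\ge1/2$;*
3. *$\|P_a\|\le1+3\delta$ if $\gamma\le1$, and $\|P_a\|\le7/8$ if $1/4\le\gamma\le1$.*

Theorem 4 follows by increasing $a$ slowly. The error is almost unchanged or shrinking until $\gamma$ reaches $1/4$, and then the model exits. Later blocks could amplify the error, but they are never executed. The proofs are in Appendix C.

### 4.3 Looped Transformers Gain Nothing

**Theorem 5 (Exact depth for looping).** *For every $d$, and allowing nonsymmetric weights,*

$$L^*_{\rm loop}=\left\lceil\frac{\ln(1/\epsilon)}{\ln\frac{\kappa+1}{\kappa-1}}\right\rceil .$$

*This depth is attained without early exit by $A=\frac2{\kappa+1}I$.*

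Early exit can still shorten a looped computation on favorable tasks. Its effect on the worst case, however, requires layers that differ. The proof is in Appendix B.

## 5 Conclusion

In low dimension, the $\sqrt\kappa$ cost of task diversity comes from requiring all tasks to be solved at the same layer. A residual test removes this requirement. The optimal depth then becomes subpolynomial in $\kappa$ for scalar weights and polylogarithmic for general weights, while it stays linear under weight sharing.

These results concern expressivity in exact arithmetic. The polynomial in Theorem 4 has large degree, intermediate residuals can be very large, and we do not claim that training finds these weights. The optimal polynomial remains open, as does the need for the factor $d$ in the exponent of Theorem 2.

## A Commuting Weights

### A.1 Proof of Lemma 1

Put $z_s=|a_s|\lambda$ and $\psi(z)=\max\{0,-\ln|1-z|\}$, with $\psi(1)=\infty$. Define

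$$N_t(\lambda)=\sum_{s\le t}\psi(z_s),\qquad Q_t(\lambda)=\#\{s\le t:z_s\ge3\}.$$

Let $R_t(\lambda)$ be the largest power of two not exceeding $1+Q_t(\lambda)$, and set $H_t=\{\lambda:N_t\ge R_t/2\}$. Then $H_0=\emptyset$.

**Part 1.** Since $|1-a_s\lambda|\ge|1-z_s|$, we have $\ln|p_t|\ge Q_t\ln2-N_t$. So $|p_t|\le1/2$ implies $N_t\ge(1+Q_t)\ln2\ge R_t/2$.

**Part 3.** Both $N_t$ and $R_t$ are nondecreasing in $t$. A point can therefore leave $H_t$ only when $R_t$ increases, which happens at most $\log_2(1+L)$ times. It enters at most $T$ times.

**Part 2.** Fix $t$ and let $F(\lambda)=1+\sum_{s\le t}\min\{1,z_s/3\}$. This function is nondecreasing, and almost everywhere

$$\lambda F'=\sum_{s\le t:\ z_s<3}\frac{z_s}3=F-1-Q_t .$$

Moreover $\int(\lambda F'/F)\,d\nu\le\ln(1+L)\le T$.

For $s\le t$ with $a_s\ne0$, put $\lambda_s=1/(2|a_s|)$ and $J_s=\int_0^{\lambda_s}(z_s/F)\,d\nu$. The preceding formulas give $\sum_sJ_s\le3T$. Monotonicity of $F$ gives $J_s\ge1/(2F(\lambda_s))$.

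We have $\psi(z)\le2z$ on $[0,1/2]$ and $\int_{1/2}^\infty\psi(z)\,dz/z\le2\int_0^2\psi(z)\,dz=4$. Therefore

$$\int\frac{\psi(z_s)}F\,d\nu\le2J_s+\frac4{F(\lambda_s)}\le10J_s ,$$

and so $\int(N_t/F)\,d\nu\le30T$.

On $H_t$ we have $4N_t\ge1+Q_t=F-\lambda F'$, that is, $1\le(\lambda F'+4N_t)/F$. Integrating gives $\nu(H_t)\le121T$. ∎

### A.2 Proof of Theorem 1

Take commuting symmetric weights that exit by layer $L$ on all of $\mathcal S_\kappa$, and work in a common orthonormal eigenbasis. Coordinate $i$ has its own scalar schedule. Let $p_t^i$ and $H_t^i$ be its polynomials and sets from Lemma 1, with the sets intersected with $[1,\kappa]$.

Given $(\lambda_1,\dots,\lambda_d)\in[1,\kappa]^d$, take $\Sigma=\operatorname{diag}(\lambda_i)$ and $w_i^*=\lambda_i^{-1/2}$. At the exit layer, $\sum_ip_t^i(\lambda_i)^2\le\epsilon^2d\le1/4$. Hence the tuple lies in $H_t^1\times\dots\times H_t^d$.

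At the first $t$ for which the tuple lies in this product, some coordinate has just entered its set. Taking $\nu^{\otimes d}$-measures and applying parts 2 and 3 of Lemma 1,

$$(\ln\kappa)^d\le\sum_{i=1}^d\sum_{t=1}^L\nu(H_t^i\setminus H_{t-1}^i)\,(121T)^{d-1}\le d\,T\ln\kappa\,(121T)^{d-1}.$$

Since $d\le2^{d-1}$, we get $T^d\ge(\ln\kappa/242)^{d-1}$. ∎

### A.3 Proof of Theorem 2

Let $K=2^k$ be the least power of two exceeding $\log_2\kappa$, and let $m=\lceil\log_2(1/\epsilon)\rceil$. For $0\le j<K$, call $[2^j,2^{j+1})$ *scale $j$*.

A step of size $2^{-j-1}$ multiplies the error at scale $i$ by a factor of absolute value at most $1$ if $i<j$, at most $1/2$ if $i=j$, and at most $2^{i-j}$ if $i>j$. Suppose this step has been used $N(j)$ times, for each $j$. Then the total factor at scale $i$ is at most $\epsilon$ in absolute value whenever

$$N(i)\ge m+\sum_{0\le j<i}(i-j)N(j). \tag{4}$$

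**The sliding set.** For $1\le i\le d$, let $C_i$ consist of the integers in $[0,2K)$ whose binary digit at position $b$ vanishes whenever $0\le b<k$ and $b\equiv i\pmod d$. List $C=\bigcup_iC_i$ as $0=c_0<c_1<\cdots$.

For any scales $j_1,\dots,j_d$ there is an integer $\tau\in[0,K)$ with $j_i+\tau\in C_i$ for all $i$. To find it, choose the digits of $\tau$ from least to most significant. At position $b\equiv i$, choose the digit that makes digit $b$ of $j_i+\tau$ zero. Later choices do not affect that digit.

Let $\Delta_r=c_{r+1}-c_r$. For $0\le b\le k$, the left endpoints of gaps with $\Delta_r\ge2^b$ lie in distinct aligned blocks of length $2^b$. The number of such blocks meeting $C$ is at most

$$d\,2^{1+k-b-\lfloor(k-b)/d\rfloor}\le4d\,2^{(k-b)(1-1/d)}.$$

Summing over $b$ and using $d\ge2$ gives

$$\sum_r\big(1+\lfloor\log_2\Delta_r\rfloor\big)\le14\,dK^{1-1/d}. \tag{5}$$

**The schedule.** Define $g$ on the nonnegative integers recursively. Let

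$$g(c)=m+\sum_{0\le x<c}(c-x)g(x)\quad\text{for }c\in C,$$

and let $g(x)=g(x-1)$ for $x\notin C$. Then $g$ is nondecreasing.

In phases $\tau=0,\dots,K-1$, add steps until the cumulative counts are $N(j)=g(j+\tau)$ for all $0\le j<K$. Monotonicity of $g$ makes this possible. At the end of phase $\tau$, condition (4) holds for every scale $i$ with $i+\tau\in C$. For some $\tau$ this includes the scales of all eigenvalues of $\Sigma$, so the model exits.

**The depth.** Since $\sum_{x<c_r}g(x)\le g(c_r)$,

$$g(c_{r+1})=g(c_r)+\Delta_r\sum_{x<c_r}g(x)+\frac{\Delta_r(\Delta_r+1)}2g(c_r)\le3\Delta_r^2\,g(c_r).$$

Also $3\Delta^2\le12^{1+\lfloor\log_2\Delta\rfloor}$. By (5), the total number of steps is at most $K\max g\le mK\,12^{14dK^{1-1/d}}$. Since $K=O(\ln\kappa)$, the theorem follows. ∎

## B Lower Bounds for Multilayer and Looped Transformers

### B.1 Proof of Theorem 3

**Dependence on $d$.** Fix $L$ layers with $3L\le d$ and $16L^2\le\kappa$, and put $m=2L$. Let $J$ be the tridiagonal matrix of the quadratic form

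$$m^2\Big(\sum_{i<m}(z_i-z_{i+1})^2+z_m^2\Big).$$

Then $J\preceq4m^2I$ and $(J^{-1})_{ii}=(m-i+1)/m^2$. In particular $\operatorname{tr}J^{-1}\le1$, so $I\preceq J\preceq\kappa I$.

We choose orthonormal columns $Q=(q_1,\dots,q_m)$ and set $\Sigma=I+Q(J-I)Q^\top$ and $w^*=QJ^{-1}e_1$. The estimates $\hat w_t=w^*-v_t$ satisfy

$$\hat w_0=0,\qquad \hat w_t=\hat w_{t-1}+A_t(q_1-\Sigma\hat w_{t-1}).$$

Choose $q_j$ orthogonal to the earlier columns and to $\hat w_1,\dots,\hat w_{\min(j-1,L)}$. These are fewer than $d$ constraints. The choice is well defined because, inductively, $\hat w_t$ depends only on $q_1,\dots,q_t$. Indeed, $Q^\top\hat w_t$ will be supported on the first $t$ coordinates, so tridiagonality makes $\Sigma\hat w_t$ depend only on $q_1,\dots,q_{t+1}$.

The leading $L\times L$ block $J_L$ of $J$ has $(J_L^{-1})_{11}=L/m^2$. Hence, for every $t\le L$,

$$\|v_t\|_\Sigma^2\ge\min_{z\in\operatorname{span}(e_1,\dots,e_L)}\|J^{-1}e_1-z\|_J^2=\frac{m-L}{m^2}=\frac12\|v_0\|_\Sigma^2 .$$

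The model does not exit, which proves the first inequality.

**Dependence on $\kappa$.** Take optimal weights, $\Sigma=\lambda I$ and $w^*=e_1$. The first coordinate of $v_t$ is a polynomial in $\lambda$ of degree at most $L^*$ that equals $1$ at zero. Exit at layer $t$ requires its absolute value to be at most $1/2$. Factor it over $\mathbb C$. By Lemma 1, the set of such $\lambda$ has $\nu$-measure at most $121\log_2(2L^*+2)$. These $L^*$ sets cover $[1,\kappa]$, which has measure $\ln\kappa$. ∎

### B.2 Proof of Theorem 5

Suppose the loop with weight $A$ always exits by layer $L$. For each admissible $\Sigma$, apply this guarantee repeatedly, taking the error at each exit as the next starting vector. The error shrinks by a factor $\epsilon$ at times that are at most $L$ apart. Hence $\|(I-A\Sigma)^tv\|$ is bounded by a multiple of $\epsilon^{t/L}$ for every $v$, and $I-A\Sigma$ has spectral radius at most $\epsilon^{1/L}$.

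Take $\Sigma=I$ and $\Sigma=\kappa I$. For any complex eigenvalue $a$ of $A$,

$$\kappa-1=|\kappa(1-a)-(1-\kappa a)|\le(\kappa+1)\epsilon^{1/L}.$$

This is the lower bound. Conversely, $A=\frac2{\kappa+1}I$ contracts $\|\cdot\|_\Sigma$ by the factor $\frac{\kappa-1}{\kappa+1}$ at every layer. ∎

## C The Polylogarithmic Construction

We use the following telescoping bound several times. If all $X_i$ and $Y_i$ have norm at most $H$, and $\|X_i-Y_i\|\le\Delta$, then

$$\|X_k\cdots X_1-Y_k\cdots Y_1\|\le k\Delta H^{k-1}. \tag{6}$$

### C.1 Proof of Lemma 2

For a column $z$ and a row $\varphi$ whose entries are polynomials in the entries of $M$, put

$$\hat z=\begin{pmatrix}0&0\\ z&0\end{pmatrix},\qquad \hat\varphi=\begin{pmatrix}0&\varphi\\ 0&0\end{pmatrix}.$$

Let $\varphi_i=e_i^\top M$. Then $\mathsf W(z)=I+\hat z$ and $\mathsf R(ce_i)=I+c\hat\varphi_i$. Our aim is to approximate $\mathsf W(-z_j)$ by a program, where $z_j=\mu(M)M^{-1}e_j$.

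**Step 1: words in a small parameter.** A *word* is a product of factors $\mathsf W(c\tau^ke_i)$ and $\mathsf R(c\tau^ke_i)$, with $\tau$ a formal variable and $k\ge1$. Its inverse is also a word, obtained by reversing the factors and negating the coefficients $c$.

A word *represents $X$ at order $e$* if it equals $I+\tau^eX+O(\tau^{e+1})$. We keep $e$ a power of two and all exponents $k$ at most $e$. The following rules preserve these conventions.

- Substituting $\tau^2$ for $\tau$ doubles the order. So any two words can be brought to the larger of their orders.
- Substituting $|c|^{1/e}\tau$ for $\tau$, and inverting the word if $c<0$, gives a word representing $cX$. Its coefficients grow by a factor of at most $\max\{1,|c|\}$.
- If $G,G'$ represent $X,X'$ at order $e$, then $GG'$ represents $X+X'$ at order $e$.
- In the same situation, $GG'G^{-1}G'^{-1}$ represents $[X,X']$ at order $2e$, since it equals $I+[G-I,G'-I]G^{-1}G'^{-1}$.

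Consider an expression built from commutators and two-term linear combinations with coefficients of size $2^{\mathrm{poly}(p)}$. Each level multiplies the word length by at most $4$ and the order by at most $2$. Suppose its leaves have words of length and order $\mathrm{poly}(p)$ and coefficients of size $2^{\mathrm{poly}(p)}$. If the expression has depth $O(\log p)$, it then has a word with bounds of the same form.

**Step 2: the leaves.** Single factors represent $\hat e_i$ and $\hat\varphi_i$. Direct multiplication gives

$$[\hat z,\hat\varphi]=\operatorname{diag}(-\varphi z,\ z\varphi),\qquad [\operatorname{diag}(\alpha,B),\hat z]=\widehat{(B-\alpha I)z}. \tag{7}$$

Thus a word $G$ of length $4p$ represents $\sum_i[\hat e_i,\hat\varphi_i]=\operatorname{diag}(-\operatorname{tr}M,M)$ at order $2$.

Put $Y=M+(\operatorname{tr}M)I$. For $1\le j<p$, choose $k$ so that $k+2j$ is the least power of two exceeding $4j$. Then $k>2j$. Write $\operatorname{Ad}_GX=GXG^{-1}$. By (7),

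$$\begin{aligned}\prod_{l=0}^jG^l\,\mathsf W\Big((-1)^{j-l}\tbinom jl\tau^ke_i\Big)G^{-l}
&=I+\tau^k(\operatorname{Ad}_G-1)^j\hat e_i+O(\tau^{2k})\\
&=I+\tau^{k+2j}\,\widehat{Y^je_i}+O(\tau^{k+2j+1}).\end{aligned}$$

We may therefore use all rows $\varphi_i$ and all columns $Y^je_i$ with $0\le j<p$ as leaves.

**Step 3: arithmetic.** The double commutators $[[\hat z,\hat\varphi],\hat z']$ and $[\hat\varphi',[\hat z,\hat\varphi]]$ implement the operations

$$\{z,\varphi,z'\}=(\varphi z')z+(\varphi z)z',\qquad \{\varphi,z,\varphi'\}=(\varphi z)\varphi'+(\varphi'z)\varphi .$$

Let $\omega=M_{11}=\varphi_1e_1$. For a polynomial $F$ such that $\omega$ divides $F-F(0)$, define its *code* to be the column

$$\operatorname{cd}(F)=\frac{F-F(0)}{\omega}\,e_1 .$$

The code is linear in $F$, and $\operatorname{cd}(\omega)=e_1$. Three further operations have constant depth.

*Multiplication.* We have

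$$\operatorname{cd}(F_1F_2)=F_1(0)\operatorname{cd}(F_2)+F_2(0)\operatorname{cd}(F_1)+\tfrac12\{\operatorname{cd}(F_1),\varphi_1,\operatorname{cd}(F_2)\}.$$

*Encoding.* Put $\langle\varphi\rangle=\frac12\{e_1,\varphi,e_1\}=(\varphi e_1)e_1$ and $\langle z\rangle=\frac12\{\varphi_1,z,\varphi_1\}=(\varphi_1z)\varphi_1$. Then

$$\big\langle\big\langle\{z,\varphi,e_1\}\big\rangle\big\rangle-\tfrac12\{\langle\varphi\rangle,\langle z\rangle,e_1\}=\omega^2(\varphi z)e_1=\operatorname{cd}(\omega^3\varphi z).$$

Indeed, the first term is $\omega\big((\varphi e_1)(\varphi_1z)+\omega\,\varphi z\big)e_1$, and the subtracted term is $\omega(\varphi e_1)(\varphi_1z)e_1$.

*Decoding.* Suppose $F(0)=0$. Let $D=\omega I+e_1\varphi_1$. Then $\{\alpha e_1,\varphi_1,z\}=\alpha Dz$ for any scalar polynomial $\alpha$, and $3\omega D-D^2=2\omega^2I$. Hence

$$\omega Fe_i=\tfrac32\{\operatorname{cd}(\omega F),\varphi_1,e_i\}-\tfrac12\big\{e_1,\varphi_1,\{\operatorname{cd}(F),\varphi_1,e_i\}\big\}.$$

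**Step 4: the adjugate.** Put $\tilde M=\omega^3M$ and $\tilde Y=\omega^3Y$. Encoding pairs of leaves and multiplying by powers of $\omega$ gives the codes of all entries of $\tilde M\tilde Y^l$ for $0\le l<p$. For $1\le j\le p$, the entries of $\tilde M^j$ follow from

$$\tilde M^j=\sum_{l=0}^{j-1}\tbinom{j-1}l(-\operatorname{tr}\tilde M)^{j-1-l}\,\tilde M\tilde Y^l .$$

Write $\det(I-\zeta\tilde M)=\sum_i\chi_i\zeta^i$. Expanding $\det=\exp\operatorname{tr}\log$ gives

$$\sum_i\chi_i\zeta^i\equiv\prod_{j=1}^p\sum_{l=0}^p\frac1{l!}\Big(-\frac{\zeta^j\operatorname{tr}\tilde M^j}{j}\Big)^l\pmod{\zeta^{p+1}}.$$

The right side has degree at most $p^3$ in $\zeta$. Its coefficients are linear combinations of its values at $\zeta=0,\dots,p^3$, with interpolation weights of size $2^{\mathrm{poly}(p)}$. Finally, Cayley–Hamilton gives

$$\operatorname{adj}\tilde M=(-1)^{p-1}\sum_{i<p}\chi_i\tilde M^{p-1-i}.$$

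These formulas nest a constant number of sums and products, each with $\mathrm{poly}(p)$ terms. Balanced binary trees give total depth $O(\log p)$. All constants, including the intermediate values $F(0)$, have size $2^{\mathrm{poly}(p)}$.

For $p\ge2$, the entries of $\operatorname{adj}\tilde M$ vanish at $M=0$. Decoding them and summing gives the column

$$\omega\operatorname{adj}(\tilde M)e_j=\omega^{3p-2}\operatorname{adj}(M)e_j=z_j .$$

For $p=1$ we have $z_1=\omega e_1=\langle\varphi_1\rangle$ directly. By Step 1, some word $G_j(\tau)$ of length $\mathrm{poly}(p)$, with coefficients of size $2^{\mathrm{poly}(p)}$, represents $-\hat z_j$ at an order $e\le\mathrm{poly}(p)$.

**Step 5: rescaling.** Let $\|M\|\le\kappa$. The norms of the coefficients of the matrix polynomial $G_j(\tau)$ sum to at most $H=\prod(1+|c|\kappa)\le2^{\mathrm{poly}(p,\log\kappa)}$, where the product runs over the factors of the word. So, for $0<\tau\le1$,

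$$\|G_j(\tau)-I+\tau^e\hat z_j\|\le H\tau^{e+1}.$$

Conjugation by $\operatorname{diag}(\tau^e,I)$ sends $\mathsf W(z)$ to $\mathsf W(\tau^{-e}z)$ and $\mathsf R(g)$ to $\mathsf R(\tau^eg)$. It increases norms by a factor of at most $\tau^{-e}$. It therefore turns $G_j(\tau)$ into a program within $H\tau$ of $\mathsf W(-z_j)$.

Now execute $\mathsf E$, and then $\mathsf R(e_j),\mathsf W(-z_j),\mathsf E$ for $j=1,\dots,p$. The register ends at zero, and $w$ is multiplied by

$$\prod_j\big(I-\mu M^{-1}e_je_j^\top M\big)=M^{-1}\prod_j(I-\mu e_je_j^\top)\,M=(1-\mu)I .$$

Replace each $\mathsf W(-z_j)$ by its approximating program. Since $\|z_j\|\le\kappa^{q}$, bound (6) shows that the total error is at most $\delta$ for some $\tau$ with $\log(1/\tau)\le\mathrm{poly}(p,\log(\kappa/\delta))$. The coefficients then have the stated size. ∎

### C.2 Proof of Lemma 3

In the coordinates (2), $\Sigma v=(s\rho,\ b\rho+Sw)$. Substituting in (1) gives three kinds of layers. Coordinates not shown are unchanged, and the right sides use the old values.

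| Layer | Weight $A$ | Action |
|---|---|---|
| $\mathrm{scale}(c)$ | $c\,e_1e_1^\top$ | $\rho\leftarrow(1-cs)\rho$ |
| $\mathrm{read}(g)$ | $-e_1(0,g^\top)$ | $\rho\leftarrow(1+g^\top b)\rho+g^\top Sw$ |
| $\mathrm{write}(z)$ | $-(0,z^\top)^\top e_1^\top$ | $w\leftarrow w+s\rho z$ and $\rho\leftarrow(1+b^\top z)\rho$ |

We suppress the unwanted terms containing $b$ by making $g$ and $z$ tiny. To compensate, we amplify $\rho$ before each write and shrink it afterwards. Amplifying and shrinking do not cancel exactly, and we remove the resulting drift by Richardson extrapolation.

**Parameters.** Take the program of Lemma 2, with length $\ell$ and coefficients of size at most $B\ge1$. Choose the following, in order.

- Let $m$ be the least positive integer with $\ell\,2^{1-m}(3\kappa B)^\ell\le\delta$. Put $T=\ell m$ and $B'=BT^m$.
- Define $\eta$ by $\sqrt\eta\cdot3T(3\kappa B')^{3T}=\delta$, and put $\Lambda=\ln(1/\eta)\ge1$.
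- Put $N=\lceil256\Lambda^2T\rceil$ and $h=8\Lambda/N\le1/32$.

Each of $m,T,\Lambda,N$ is at most $\mathrm{poly}(d,\log(\kappa/\delta))$.

**Construction.** A *clearing stage* consists of $\lceil16\Lambda\rceil$ layers $\mathrm{scale}(a)$. A *cycle* with arguments $(g,z)$ has two stages:

- the read stage is the single layer $\mathrm{read}(\eta g)$;
- the write stage consists of $N$ layers $\mathrm{scale}(-ha)$, the layer $\mathrm{write}(\eta z)$, and $N$ layers $\mathrm{scale}(ha)$.

Replace each instruction $\mathsf E$ by a clearing stage, and each other instruction by $m$ cycles. Number all cycles consecutively from $0$, so their indices are below $T$. If an instruction occupies the set $\mathcal I$ of indices, put

$$c_t=\prod_{t'\in\mathcal I\setminus\{t\}}\frac{t'}{t'-t}\qquad(t\in\mathcal I).$$

These are the Lagrange weights for evaluation at zero, and $|c_t|\le T^m$. Cycle $t$ has arguments $(c_tg,0)$ if the instruction is $\mathsf R(g)$, and $(0,c_tz)$ if it is $\mathsf W(z)$.

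Call the resulting sequence the *core*. It has at most $3T$ stages, and all arguments have norm at most $B'$. The block consists of a clearing stage, the core and another clearing stage. Its depth is $O(TN+\ell\Lambda)$. Since $\eta B'\le1$ and $a\le1$, its weights have the stated form.

**Parts 1 and 2.** For $x=as\le1$, define

$$u=(1+hx)^N,\qquad f=(1-h^2x^2)^N,\qquad \theta=\eta^2su,\qquad \gamma=\mu(\theta S).$$

Since $I\preceq S\preceq\kappa I$ and $Nh=8\Lambda$,

$$\theta^q\le\gamma\le(\theta\kappa)^q,\qquad \eta^{-4x}\le u\le\eta^{-8x}. \tag{8}$$

By homogeneity of $\mu$, we have $\partial\ln\gamma/\partial\ln a=qNhx/(1+hx)\in[0,32d\Lambda]$.

If $x\ge1/2$, then $\theta\ge1$ and so $\gamma\ge1$. If $x\le1/16$, then $\theta\kappa\le\eta^{3/2}\kappa^2<1/4$ and so $\gamma<1/4$.

**Part 3 when $x\le1/16$.** Here $u\le\eta^{-1/2}$. Put $F=\operatorname{diag}(f,I)$. In the coordinates $(\rho,w)$, a read stage is within $2\eta\kappa B'$ of $I$, and a write stage is within $2\sqrt\eta\,\kappa B'$ of $F$. The maps $I$ and $F$ and all clearing stages have norm at most $1$. By (6) and the choice of $\eta$, we get $\|P_a\|\le1+\delta$. Since $\gamma<1/4$, this settles the case.

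**Part 3 when $x>1/16$ and $\gamma\le1$.** By (8), $\eta^2\le\theta\le1$. Put $M=\theta S$, so that $0\prec M\preceq\kappa I$, and use the coordinate $r=\theta\rho/\eta$. The read and write stages become, respectively,

$$r\leftarrow(1+\eta g^\top b)r+g^\top Mw,\qquad (r,w)\leftarrow\big(f(1+\eta b^\top z)r,\ w+rz\big).$$

A clearing stage multiplies $r$ by $\chi=(1-x)^{\lceil16\Lambda\rceil}\le\eta$.

The three kinds of stages are therefore within $\eta\kappa B'$ of $\mathsf R(g)$, $F\,\mathsf W(z)$ and $\mathsf E$. All these maps have norm at most $3\kappa B'$. By (6), replacing the stages by their ideal versions changes the core by at most $\delta$.

In the ideal core, move every factor $F$ to the end of the computation. This replaces the arguments $(g,z)$ of cycle $t$ by $(f^{-t}g,f^tz)$ and leaves $\mathsf E$ unchanged. Consecutive reads add their arguments, and so do consecutive writes. We obtain the program of Lemma 2 followed by a power of $F$, except that the coefficient of each instruction is multiplied by $\sum_{t\in\mathcal I}c_tf^{\pm t}$.

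Write $f=e^{-\beta}$. Then $\beta\le2Nh^2=128\Lambda^2/N\le1/(2T)$. The Lagrange remainder formula for $t\mapsto e^{\mp\beta t}$ on $[0,T]$ gives

$$\Big|\sum_{t\in\mathcal I}c_tf^{\pm t}-1\Big|\le\frac{\beta^me^{\beta T}T^m}{m!}\le2^{1-m}.$$

By (6) and the choice of $m$, these multipliers change the program by at most $\delta$.

By Lemma 2, the program itself is within $\delta$ of $\Theta=\operatorname{diag}(0,(1-\gamma)I)$. Also $F\Theta=\Theta$ and $\|F\|\le1$. Hence the matrix $Z$ of the actual core, in the coordinates $(r,w)$, satisfies $\|Z-\Theta\|\le3\delta$.

Returning to $(\rho,w)$ and including the two outer clearing stages,

$$P_a=\operatorname{diag}(\chi\eta/\theta,\ I)\;Z\;\operatorname{diag}(\chi\theta/\eta,\ I).$$

Both diagonal factors have norm at most $1$, because $\chi\le\eta$ and $\eta^2\le\theta\le1$. Both leave $\Theta$ unchanged. Thus $\|P_a\|\le1-\gamma+3\delta$, which is at most $7/8$ when $\gamma\ge1/4$. ∎

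### C.3 Proof of Theorem 4

For $d=1$, use the stepsizes $2^{-j-1}$ for $j=\lfloor\log_2\kappa\rfloor,\dots,0$, each repeated $\lceil\log_2(1/\epsilon)\rceil$ times. If $\Sigma\in[2^j,2^{j+1})$, the steps before phase $j$ do not increase the error, and phase $j$ multiplies it by at most $\epsilon$.

Let $d\ge2$ and apply Lemma 3 with a value of $\delta$ fixed below. Put

$$\xi=\frac1{64d\Lambda},\qquad J=\Big\lceil\frac{\ln(8\kappa)}\xi\Big\rceil,\qquad R=\Big\lceil8\ln\frac{e\sqrt\kappa}\epsilon\Big\rceil .$$

For $i=0,\dots,J$ in turn, repeat the block with parameter $a_i=e^{i\xi}/(16\kappa)$ exactly $R$ times. Note that $1/2\le a_J\le1$.

The number of blocks is $(J+1)R\le\mathrm{poly}(d,\log(\kappa/\epsilon),\log(1/\delta))$. Take $\delta=\exp(-c\,d\ln(\kappa/\epsilon))$ with a sufficiently large absolute constant $c$. Then $\delta\le1/24$ and $3\delta(J+1)R\le1$, and the total depth is $\mathrm{poly}(d,\log(\kappa/\epsilon))$.

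Fix any instance in $\mathcal S_\kappa$. Since $a_0s\le1/16$, we have $\gamma(a_0)<1/4$. At the first index with $a_is\ge1/2$, we have $a_is\le1$ and $\gamma(a_i)\ge1$. So there is a first index $i^*\ge1$ with $\gamma(a_{i^*})\ge1/4$, and it satisfies $a_{i^*}s\le1$. By part 1 of Lemma 3, $\gamma(a_{i^*})\le e^{1/2}/4<1$.

By part 3, all blocks with $i<i^*$ together increase $\|(\rho,w)\|$ by a factor of at most $(1+3\delta)^{(J+1)R}\le e$. The $R$ blocks with index $i^*$ multiply it by at most $(7/8)^R\le\epsilon/(e\sqrt\kappa)$. By (3), the error at the end of these blocks satisfies $\|v_t\|_\Sigma\le\epsilon\|v_0\|_\Sigma$. The model exits at that layer if it has not already done so. ∎
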